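\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{A Sharp Logarithmic Threshold for Null Controllability of One-Dimensional Non-Autonomous Parabolic Equations with Boundary Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the null controllability on $(0,1)$ of $u_t=(a(t,x)u_x)_x$ with no-flux conditions and of $u_t=a(t,x)u_{xx}$ with Dirichlet conditions. The control acts in a fixed or moving region that stays away from the endpoints. The coefficient is only assumed to be bounded, measurable, and at least a positive multiple of $d^2\log^q(1/d)$, where $d=x(1-x)$. We prove that all these equations are null controllable if and only if $q>3/2$. For $3/2<q<2$, the logarithm of the worst control cost in small time $T$ has the exact order $T^{-3/(2q-3)}$. The threshold comes from the time dependence: $q>1$ suffices for time-independent coefficients, and for $1<q<3/2$ a smooth increase of the diffusivity can destroy null controllability in every time. In non-divergence form, the same threshold governs memory-type null controllability for finite-rank kernels that are analytic in the past time and supported in an interior interval crossed by the control.
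\end{abstract}

\begin{keyword}
Non-autonomous degenerate parabolic equation \sep null controllability \sep memory-type null controllability \sep observability estimate \sep sign changes
\MSC[2020] 93B05 \sep 93B07 \sep 35K65 \sep 45K05 \sep 93C20
\end{keyword}
\end{frontmatter}

\section{Introduction}

The heat equation can be driven to zero in any time from any open set. The classical proofs use the moment method \cite{FR}, spectral inequalities \cite{LR} or global Carleman estimates \cite{FI}. In one dimension, measurable coefficients are allowed when they do not depend on time \cite{AE,MRR}.

\medskip
In models from population genetics, climatology and boundary layer theory, the diffusion coefficient vanishes at the boundary. For a coefficient $a(x)$ vanishing at $0$, null controllability was proved under structural conditions of the type $xa'\le Ka$ with $K<2$, in divergence form \cite{ACF,CMV} and in non-divergence form \cite{CFR}. It fails for $a=x^K$ with $K\ge2$. For $a=x^K$ with $1\le K<2$, the cost of control in small time is at most $e^{C/T}$ \cite{CMVcost}.

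Non-autonomous equations have been treated for coefficients of the form $b(t)a(x)$ \cite{AFI}; see \cite{GLY} for systems. In this product case the profile of the degeneracy is fixed, and a change of time removes $b$ from the principal part.

\medskip
When a Volterra term is present, one wants to cancel the accumulated memory together with the state. This is the memory-type null controllability of \cite{CZZ}, and in general it requires a moving control \cite{CRZ,CZZ,WZZ}. Jha and George \cite{JG} announce such a result for coefficients $b(t)a(x)$, in both forms, and present $K<2$ as the sharp structural condition in the non-autonomous setting.

\medskip
Their work raises the question of how much degeneracy a non-autonomous equation can tolerate when the profile of the degeneracy also varies in time. We answer it, on the logarithmic scale at the critical power $K=2$, assuming only pointwise bounds on $a(t,x)$. There are three difficulties:
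\begin{itemize}
\item the usual Carleman computations differentiate the coefficient;
\item there is no fixed basis of eigenfunctions;
\item the energy spaces at different times need not be comparable.
\end{itemize}

\subsection{Logarithmic Degeneracy}

Set $Q_T=(0,T)\times(0,1)$ and, for $q\ge0$,
\[
d(x)=x(1-x),\qquad a_q(x)=d(x)^2\log^q\frac1{d(x)} .
\]

\begin{definition}
A measurable function $a$ on $Q_T$ belongs to $\mathcal C_q$ if, for some $\mu,\Lambda>0$,
\begin{equation}\label{eq:class}
\mu\,a_q(x)\le a(t,x)\le\Lambda\qquad\text{a.e. in }Q_T .
\end{equation}
A family $\omega(\cdot)$ is an \emph{interior control region} if $\omega(t)\subset(\delta,1-\delta)$ for some $\delta>0$ and all $t$, and the set $\mathcal O=\{(t,x)\in Q_T:x\in\omega(t)\}$ is measurable with nonempty interior.
\end{definition}

The classes $\mathcal C_q$ decrease as $q$ increases. Each contains the weakly and strongly degenerate products $b(t)a(x)$ of \cite{JG}. Each also contains $d(x)^{K(t,x)}$ for every measurable exponent with $0\le K(t,x)\le K_0<2$.

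For $i=1,2$ we consider
\[
(P_i)\quad
\begin{cases}
u_t-\mathcal A_i(t)u=f\chi_{\omega(t)}, &(t,x)\in Q_T,\\
B_iu(t,0)=B_iu(t,1)=0,&t\in(0,T),\\
u(0)=u_0\in H_i,
\end{cases}
\]
where
\[
\begin{array}{lll}
\mathcal A_1(t)u=a(t,x)u_{xx},& B_1u=u,& H_1=H^1_0(0,1),\\[1mm]
\mathcal A_2(t)u=(a(t,x)u_x)_x,\quad& B_2u=au_x,\quad& H_2=L^2(0,1).
\end{array}
\]
The problem is \emph{null controllable at time $T$} if every $u_0\in H_i$ admits $f\in L^2(Q_T)$ with $u(T)=0$. The \emph{cost} $\mathcal K_i(a,T,\omega)$ is the least constant for which one can always achieve $\|f\|_{L^2(Q_T)}\le\mathcal K_i\|u_0\|_{H_i}$. By the closed graph theorem, it is finite exactly when the problem is null controllable.

\medskip
First, we determine the threshold.

\begin{theorem}\label{thm:main}
Let $T>0$, $q\ge0$, $i\in\{1,2\}$, and let $\omega(\cdot)$ be an interior control region. Then $(P_i)$ is null controllable at time $T$ for every $a\in\mathcal C_q$ if and only if $q>3/2$.
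\end{theorem}

Second, the failure occurs for coefficients that are smooth in the interior, and it is due to the time dependence.

\begin{theorem}\label{thm:example}
Let $1<q\le3/2$. There is $a\in C^\infty([0,\infty)\times(0,1))$ with $a_q\le a\le Ca_{4-q}$ such that, for $i=1,2$ and every interior control region:
\begin{enumerate}
\item[(i)] $(P_i)$ is not null controllable at any time if $q<3/2$, and not at any time $T\le1/300$ if $q=3/2$;
\item[(ii)] $(P_i)$ is null controllable at every time if $a$ is replaced by $a_q$, or by any frozen coefficient $a(t_0,\cdot)$.
\end{enumerate}
\end{theorem}

Third, above the threshold we find the exact order of the worst cost.

\begin{theorem}\label{thm:cost}
Let $3/2<q<2$, $\gamma=3/(2q-3)$, $i\in\{1,2\}$, and let $\omega_0\subset\subset(0,1)$ be a nonempty open interval. There are $c,C>0$ such that, for all small $T>0$,
\[
\exp(cT^{-\gamma})\le\sup_{a_q\le a\le1}\mathcal K_i(a,T,\omega_0)\le\exp(CT^{-\gamma}).
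\]
\end{theorem}

Finally, we add memory to $(P_1)$:
\begin{equation}\label{eq:memory}
u_t-a(t,x)u_{xx}+\int_0^tM(t,s,x)u(s,x)\,ds=f\chi_{\omega(t)} .
\end{equation}

\begin{theorem}\label{thm:memory}
Let $J=[y_1,y_2]\subset(0,1)$ and $M(t,s,x)=\sum_{j=1}^r\alpha_j(t,x)\beta_j(s)$, where the $\alpha_j$ are bounded, measurable and zero for $x\notin J$, and the $\beta_j$ are real analytic on $[0,T]$. Let $\omega(t)=(X(t)-\varepsilon,X(t)+\varepsilon)$, where $\varepsilon>0$, $X$ is smooth and increasing, and
\[
\varepsilon<X(0)<y_1-\varepsilon,\qquad y_2+\varepsilon<X(T)<1-\varepsilon .
\]
Then the following holds if and only if $q>3/2$: for every $a\in\mathcal C_q$ and $u_0\in H_1$ there is $f\in L^2(Q_T)$ such that the solution of \eqref{eq:memory} with Dirichlet conditions satisfies
\[
u(T)=0,\qquad\int_0^T\beta_j(s)u(s,x)\,ds=0\quad(x\in J,\ 1\le j\le r).
\]
\end{theorem}

Thus the state and the whole accumulated memory vanish. An example is $M=\chi_J(x)M_0(t-s)$ with $M_0$ an exponential polynomial. We localize the kernel because memory in a region never visited by the control is an obstruction already for the heat equation \cite{CZZ,WZZ}. We do not treat the space-independent kernels of \cite{JG}, or Dirichlet conditions in divergence form. At $q=3/2$, we do not decide whether a large time suffices when $\mu$ in \eqref{eq:class} is fixed.

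\medskip
The value $3/2$ has a simple origin. Near $x=e^{-L}$ there can be about $L$ modes with decay rate $L^q$. Sending $L$ separate signals from there to the control region in time $T$ costs at most $\exp(CL^{3-q}/T)$, and a travelling wave of high diffusivity makes it cost that much. Dissipation compensates for this precisely when $q>3-q$.

The proofs borrow several classical ideas: Sturm's principle on sign changes \cite{Mat}, Nash's smoothing argument \cite{Cou}, the trace formula for volume elements \cite{Tem}, the positivity of Karlin--McGregor determinants \cite{KM}, and the Lebeau--Robbiano iteration \cite{LR} in the direct form of \cite{Mil}. No result of \cite{JG} is used.

\medskip
Section~\ref{sec:prelim} collects weighted inequalities and estimates for smooth coefficients, and Section~\ref{sec:wp} constructs the solutions. Section~\ref{sec:div} proves the observability inequality and the counterexamples in divergence form. Section~\ref{sec:nondiv} transfers them to the non-divergence form and treats memory. Two auxiliary proofs are given in Section~\ref{sec:app}.

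\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$. In this section $1<q<2$, and we consider
\begin{equation}\label{eq:model}
w_t=(aw_x)_x,\qquad w_x(t,0)=w_x(t,1)=0,
\end{equation}
where $a$ is smooth and positive up to the boundary, and
\begin{equation}\label{eq:lower}
a(t,x)\ge\underline a(x):=x^2\log^q(e/x).
\end{equation}
The constants $c,C$ depend only on $q$. The evolution operator $S(t,s)$ of \eqref{eq:model} has a continuous kernel for $t>s$. It preserves positivity and the integral, and is a contraction on every $L^p$. Its adjoint is the evolution operator of the time-reversed coefficient.

We shall use Hardy's inequality
\begin{equation}\label{eq:hardy}
\int_0^b\Big(\int_x^bg\Big)^2dx\le4\int_0^bx^2g^2\,dx .
\end{equation}

\begin{lemma}\label{lem:partition}
There is an integer $\nu=\nu(q)$ with the following property. For every integer $L\ge1$, the interval $(0,1)$ has a partition into at most $\nu L$ intervals such that the associated averaging projection $\Pi$ satisfies
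\begin{equation}\label{eq:poincare}
\|g\|_2^2-\|\Pi g\|_2^2\le4L^{-q}\int_0^1\underline a\,g'^2,\qquad
\|\Pi g\|_2^2\le e^{2L}\|g\|_1^2
\end{equation}
for all $g\in H^1(0,1)$.
\end{lemma}

\begin{proof}
The first interval is $(0,e^{-L})$. There $\underline a\ge L^qx^2$, and we use \eqref{eq:hardy}. For $1\le k\le L$, divide $(e^{-k},e^{1-k})$ into $\lceil(L/k)^{q/2}\rceil$ equal parts. On each part $I$,
\begin{equation}\label{eq:cell}
\underline a\ge e^{-2k}k^q\ge\tfrac14L^q|I|^2,
\end{equation}
and we use Poincar\'e's inequality. Summing gives the first estimate. The number of intervals is $O(L)$ because $q<2$. All lengths are at least $e^{-2L}$, which gives the second estimate.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $G(t)$ be a locally absolutely continuous, positive definite $N\times N$ matrix. Suppose that $G'\le\alpha G+\beta R$, where $\alpha\in\mathbb R$, $\beta\ge0$, $0\le R(t)\le G(t)$ and $\operatorname{rank}R(t)\le k$. Then $(\log\det G)'\le\alpha N+\beta k$.
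\end{lemma}

\begin{proof}
We have $(\log\det G)'=\operatorname{tr}(G^{-1/2}G'G^{-1/2})$. The matrix $G^{-1/2}RG^{-1/2}$ has at most $k$ nonzero eigenvalues, all in $[0,1]$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $0<\tau\le1$.
\begin{enumerate}
\item[(i)] $\|S(s+\tau,s)\|_{L^1\to L^\infty}\le\exp(C\tau^{-1/(q-1)})$.
\item[(ii)] For every integer $L\ge1$ and $n=2\nu L$, the $n$-th singular value of $S(s+\tau,s)$ on $L^2$ is at most $e^{-L^q\tau/8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:poincare}, every solution satisfies
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|w\|_2^2\le-\tfrac12L^q\big(\|w\|_2^2-\|\Pi w\|_2^2\big).
\end{equation}

(i) Let $\|w(s)\|_1\le1$ and $Y=\log\|w\|_2^2$. While $Y\ge6$, the choice $L=\lfloor Y/3\rfloor$ gives $Y'\le-cY^q$. Hence $Y(s+\tau/2)\le C\tau^{-1/(q-1)}$. This is an $L^1\to L^2$ bound on the first half of the interval. Duality gives the $L^2\to L^\infty$ bound on the second half.

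(ii) Suppose that the $n$-th singular value $\sigma_n$ is positive. Let $G(t)$ be the Gram matrix of the solutions starting from the first $n$ right singular vectors, and $R(t)$ the Gram matrix of their images under $\Pi$. Then $\operatorname{rank}R\le n/2$. By \eqref{eq:energy} and Lemma~\ref{lem:gram},
\[
\sigma_n^{2n}\le\det G(s+\tau)\le e^{-nL^q\tau/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:positive}
Let $0<h\le1$ and $R\ge1$. If $v$ solves \eqref{eq:model} on $[s,s+h]$, $0\le v\le1$ and $\int_0^1v(s)\ge e^{-R}$, then
\[
v(s+h,1)\ge\exp\big(-C(R+R^{2-q}/h)\big).
\]
\end{lemma}

\begin{proof}
Let $x_*=e^{-R}/2$. The function $V(t,x)=\int_x^1v(t,y)\,dy$ satisfies
\[
V_t=aV_{xx},\qquad V\ge0,\qquad V(t,1)=0,\qquad V(t,x_*)\ge x_* .
\]
Put $\rho(x)=\int_x^1\underline a^{-1/2}$ and $\rho_*=\rho(x_*)$, so that $\log2\le\rho_*\le CR^{1-q/2}$. The function $\rho$ is convex, since $\underline a$ is increasing. With $k=\rho_*/h$, define
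\[
\underline V(t,x)=x_*e^{-k\rho_*}\big(e^{k^2(t-s-h)+k\rho(x)}-1\big).
\]
Then $\underline V_{xx}\ge0$ and $\underline V_t\le\underline a\,\underline V_{xx}\le a\underline V_{xx}$. In $[s,s+h]\times[x_*,1]$ we have $\underline V\le0$ for $t=s$ and for $x=1$, and $\underline V\le x_*$ for $x=x_*$. Hence $V\ge\underline V$ in this rectangle. Both functions vanish at $(s+h,1)$. Comparing their slopes there gives $v(s+h,1)\ge kx_*e^{-\rho_*^2/h}$.
\end{proof}

A continuous function has \emph{at most $n$ sign changes} if it does not take nonzero values of alternating signs at $n+2$ increasing points. This property passes to pointwise limits. We need the following form of Sturm's principle, whose proof is recalled in Section~\ref{sec:app}.

\begin{lemma}\label{lem:sturm}
Let $W\in C([s,t]\times[0,1])$ solve \eqref{eq:model}. Follow the boundary of the rectangle from $(t,0)$ to $(t,1)$ and then towards $(s,1)$. Let $p_1,\dots,p_m$ be successive points of this path, with times greater than $s$, at which $W$ is nonzero with alternating signs. Then there are $x_1<\dots<x_m$ such that $W(s,x_j)$ has the sign of $W(p_j)$. In particular, the number of sign changes in $x$ does not increase with time.
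\end{lemma}

\section{Well-Posedness}\label{sec:wp}

Let $a\in\mathcal C_q$. A \emph{regularization} of $a$ is a sequence $a^k\to a$ a.e.\ of smooth positive functions on $\overline{Q_T}$ that satisfy \eqref{eq:class} with constants independent of $k$. One is obtained by extending $a$ by $\Lambda$, mollifying, and adding a suitable constant that tends to zero. If $a$ does not depend on time, we do this in $x$ only.

Let $g,F\in L^2(Q_T)$, with $F=0$ for $x$ outside a compact subset of $(0,1)$. Both problems reduce to
\begin{equation}\label{eq:general}
v_t=(av_x+F)_x+g,\qquad av_x|_{x=0,1}=0,\qquad v(0)=v_0\in L^2(0,1).
\end{equation}
A \emph{solution} is a weakly continuous map $v:[0,T]\to L^2(0,1)$, with $v\in L^2(0,T;H^1_{\rm loc}(0,1))$ and $\sqrt a\,v_x\in L^2(Q_T)$, such that
\begin{equation}\label{eq:weak}
\int_0^1v(t)\varphi=\int_0^1v_0\varphi+\int_0^t\!\!\int_0^1\big(g\varphi-(av_x+F)\varphi'\big)
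\end{equation}
for all $t$ and all $\varphi\in H^1(0,1)$.

\begin{proposition}\label{prop:wp}
Problem \eqref{eq:general} has a unique solution, and
\begin{equation}\label{eq:apriori}
\sup_t\|v(t)\|_2+\|\sqrt a\,v_x\|_{L^2(Q_T)}\le C_T\big(\|v_0\|_2+\|g\|_{L^2(Q_T)}+\|F/\sqrt a\|_{L^2(Q_T)}\big).
\end{equation}
If $a^k$ is a regularization and $g^k\rightharpoonup g$ in $L^2(Q_T)$, the corresponding solutions converge weakly to $v$, in $L^2(0,1)$ at every time and in $L^2(0,T;H^1_{\rm loc}(0,1))$.
\end{proposition}

\begin{proof}
The regularized solutions satisfy \eqref{eq:apriori}, with $a^k$ and $g^k$, by the energy identity. By \eqref{eq:weak}, they are equicontinuous in time for the weak topology. So a subsequence converges in the stated sense. Since $\sqrt{a^k}\to\sqrt a$ boundedly a.e., we have $\sqrt{a^k}v^k_x\rightharpoonup\sqrt a\,v_x$ and $a^kv^k_x\rightharpoonup av_x$ in $L^2(Q_T)$. The limit is therefore a solution and satisfies \eqref{eq:apriori}.

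For any solution, put $V(t,x)=\int_0^xv(t,y)\,dy$. Test functions with $\varphi(1)=0$ give
\begin{equation}\label{eq:primitive}
V_t=aV_{xx}+F+\int_0^xg .
\end{equation}
Suppose that all data vanish. Testing with $\varphi=1$ gives $V(t,1)=0$. Thus $V$ is continuous on $\overline{Q_T}$, vanishes at $t=0$, and satisfies $|V|\le C\sqrt d$. On $(0,T)\times(\epsilon,1-\epsilon)$, equation \eqref{eq:primitive} is uniformly parabolic and $V_t,V_{xx}\in L^2$. In one space dimension, continuous solutions with this regularity obey the maximum principle \cite[Theorem~7.1]{Lie}. Hence $|V|\le C\sqrt\epsilon$ there, and $V=0$. This proves uniqueness, and with it the convergence of the whole sequence.
\end{proof}

Problem $(P_2)$ is the case $F=0$, $g=f\chi_{\mathcal O}$. A solution of $(P_1)$ is a weakly continuous map $u:[0,T]\to H_1$ with $u(0)=u_0$ and $u_t,\sqrt a\,u_{xx}\in L^2(Q_T)$ that satisfies the equation a.e. By \eqref{eq:primitive}, this means exactly that $v=u_x$ solves \eqref{eq:general} with $v_0=u_0'$, $g=0$ and $F=f\chi_{\mathcal O}$. So $(P_1)$ is well posed. The same holds for \eqref{eq:memory}, by Picard iteration in \eqref{eq:apriori}, since its memory term vanishes outside $J$.

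An \emph{adjoint solution} $w$ is a solution of \eqref{eq:general} with $g=F=0$ and coefficient $a(T-t,x)$. We have
\begin{equation}\label{eq:duality}
\int_0^1v(T)w(0)=\int_0^1v_0\,w(T)+\int_0^T\!\!\int_0^1\big(g(t)w(T-t)-F(t)w_x(T-t)\big).
\end{equation}
Indeed, this holds for a regularization, and each term passes to the limit by Proposition~\ref{prop:wp}.

\section{The Problem in Divergence Form}\label{sec:div}

\subsection{Observability Inequality}

In this subsection $3/2<q<2$ and $\gamma=3/(2q-3)$. We work with \eqref{eq:model}--\eqref{eq:lower}, and constants depend only on $q$. Let $L\ge2$ be an integer, and let
\begin{equation}\label{eq:range}
n=2\nu L,\qquad 8L^{1-q}\le\tau\le1 .
\end{equation}

The inverse of a triangular matrix with diagonal entries of size $p$ can be as large as a high power of $1/p$. The next lemma reduces this power to two, at the price of half the rows.

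\begin{lemma}\label{lem:matrix}
Let $A$ be a triangular $2m\times2m$ matrix with entries in $[0,1]$ and diagonal entries at least $p>0$. Then $A$ has a square submatrix of size greater than $m$ whose inverse has entries of modulus at most $m/p^2$.
\end{lemma}

\begin{proof}
Let $D_j>0$ be the largest modulus of a $j\times j$ minor. Since $D_{2m}\ge p^{2m}$ and $D_m\le m^m$, some $j\in(m,2m]$ satisfies $D_j/D_{j-1}\ge p^2/m$. Apply Cramer's rule to a submatrix realizing $D_j$.
\end{proof}

\begin{proposition}\label{prop:few}
Assume \eqref{eq:range}. If $w(0)$ is continuous and has at most $n$ sign changes, then
\[
\|w(\tau)\|_1\le e^{CL^{3-q}/\tau}\int_0^\tau|w(t,1)|\,dt+e^{-L^q\tau}\|w(0)\|_1 .
\]
\end{proposition}

\begin{proof}
We may assume that $\|w(\tau)\|_1>e^{-L^q\tau}\|w(0)\|_1$. Set
\[
H=\int_0^\tau|w(t,1)|\,dt,\quad \kappa=\tfrac12\|w(\tau)\|_1,\quad m=n+1,\quad h=\frac{\tau}{8m},\quad\sigma=L^{1-q}.
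\]
We shall perturb $w$ at several times without changing its sign. If $H$ is too small, this will create too many oscillations at $x=1$.

\emph{Step 1: choice of times.} The function $Y(t)=\log\|w(t)\|_1$ is nonincreasing, and
\[
\int_\sigma^\tau\big(Y(s-\sigma)-Y(s)\big)\,ds\le\sigma\big(Y(0)-Y(\tau)\big)\le L\tau .
\]
By Chebyshev's inequality, the set of $s\in(\sigma,\tau-h)$ such that
\begin{equation}\label{eq:good}
Y(s-\sigma)-Y(s)\le8L,\qquad|w(s+h,1)|\le8H/\tau
\end{equation}
has measure at least $\tau/2=4mh$. It cannot be covered by fewer than $2m$ intervals of length $2h$. It therefore contains points $s_1<\dots<s_{2m}$ with gaps greater than $h$. Put $t_k=s_k+h$. Lemma~\ref{lem:decay}(i) on $[s_k-\sigma,s_k]$ and \eqref{eq:good} give
\[
\|w(s_k)\|_\infty\le e^{CL}\|w(s_k)\|_1 .
\]

\emph{Step 2: the perturbations.} Define
\[
g_k=\frac{(|w(s_k)|-\kappa)_+}{\|w(s_k)\|_\infty},\qquad
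v_k(t)=\begin{cases}0,&t<s_k,\\ S(t,s_k)g_k,&t\ge s_k.\end{cases}
\]
Then $0\le v_k\le1$. Since $\kappa\le\frac12\|w(s_k)\|_1$, we also have $\int g_k\ge e^{-CL}$. By Lemma~\ref{lem:positive},
\[
v_k(t_k,1)\ge p:=\exp(-CL^{3-q}/\tau).
\]
The matrix $(v_k(t_j,1))_{j,k}$ is triangular, so Lemma~\ref{lem:matrix} applies. Fix $b>8H/\tau$. We obtain numbers $\xi_k$ with
\[
\sum_k|\xi_k|\le4m^3p^{-2}b
\]
such that $\sum_k\xi_kv_k(\cdot,1)$ takes alternately the values $b$ and $-b$ at $n+2$ of the times $t_j$. By \eqref{eq:good}, the function $W=w+\sum_k\xi_kv_k$ has alternating signs at the corresponding points $(t_j,1)$.

\emph{Step 3: counting sign changes.} Suppose that $\sum|\xi_k|<\kappa$, so that $|W-w|<\kappa$. At time $s_k$, the function $W$ jumps only where $|w(s_k)|>\kappa$. Hence $W(s_k-,x)$ and $W(s_k+,x)$ have the same sign for every $x$. Between the jumps, $W$ solves \eqref{eq:model}.

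Apply Lemma~\ref{lem:sturm} on each of these time intervals, starting with the last. At each stage use the points already obtained on the upper side, followed by the selected point $(t_j,1)$ of that interval, if there is one. We end with $n+2$ increasing points at which $W(0)=w(0)$ has alternating signs. This is a contradiction.

Therefore $\kappa\le4m^3p^{-2}b$. Letting $b\downarrow8H/\tau$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:step}
Assume \eqref{eq:range}. Every solution satisfies
\begin{equation}\label{eq:step}
\|w(4\tau)\|_1\le e^{CL^{3-q}/\tau}\Big(\int_{3\tau}^{4\tau}|w(t,1)|\,dt+e^{-L^q\tau/16}\|w(0)\|_1\Big).
\end{equation}
\end{proposition}

\begin{proof}
Normalize $\|w(0)\|_1=1$. Let $e_1,\dots,e_n$ be the first right singular vectors of $S(2\tau,\tau)$. The map
\[
\Psi=\big(S(\tau,0)^*e_j\big)_{j\le n}:[0,1]\to\mathbb R^n
\]
is continuous, and $\int w(0)\Psi$ lies in the convex hull of the compact set $\{\pm\Psi(x):x\in[0,1]\}$. By Carath\'eodory's theorem, there is a signed measure $\mathfrak m$, with at most $n+1$ atoms and total variation at most $1$, such that $\int\Psi\,d\mathfrak m=\int w(0)\Psi$.

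Put $\widetilde w(t)=S(t,0)\mathfrak m$. Approximating the atoms by disjoint continuous bumps and using Lemma~\ref{lem:sturm}, we see that $\widetilde w(t)$ has at most $n$ sign changes for $t>0$.

At time $\tau$, the difference $w-\widetilde w$ is orthogonal to $e_1,\dots,e_n$. Apply Lemma~\ref{lem:decay}(i) on $[0,\tau]$ and $[2\tau,3\tau]$, and Lemma~\ref{lem:decay}(ii) on $[\tau,2\tau]$. Since $\tau^{-1/(q-1)}\le L$, we get
\[
\|w(t)-\widetilde w(t)\|_\infty\le e^{CL-L^q\tau/8}\qquad(t\ge3\tau).
\]
Proposition~\ref{prop:few}, applied to $\widetilde w$ on $[3\tau,4\tau]$, now gives \eqref{eq:step}.
\end{proof}

\begin{theorem}\label{thm:boundary}
For $0<T\le1$, every solution of \eqref{eq:model}--\eqref{eq:lower} satisfies
\[
\|w(T)\|_\infty\le\exp(CT^{-\gamma})\int_0^T|w(t,1)|\,dt .
\]
\end{theorem}

\begin{proof}
Let $H$ be the integral on the right. For $j\ge1$ and a constant $A\ge2$, set
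\[
T_j=2^{-j}T,\qquad\tau_j=T_j/8,\qquad L_j=\big\lceil A\tau_j^{-2/(2q-3)}\big\rceil .
\]
Let $Y_j=CL_j^{3-q}/\tau_j$ be the exponent in \eqref{eq:step}. Then
\[
Y_{j+1}\le C'A^{3-q}\tau_j^{-\gamma},\qquad L_j^q\tau_j\ge A^q\tau_j^{-\gamma}.
\]
Since $q>3-q$, we can fix $A=A(q)$ so that, for all $j$, condition \eqref{eq:range} holds and $L_j^q\tau_j/16\ge Y_{j+1}+1$.

The sequence $z_j=e^{-Y_j}\|w(T_j)\|_1$ is bounded. By \eqref{eq:step} on $[T_{j+1},T_j]$, it satisfies $z_j\le H+e^{-1}z_{j+1}$. Hence $z_1\le2H$, and so $\|w(T/2)\|_1\le\exp(CT^{-\gamma})H$. We conclude by Lemma~\ref{lem:decay}(i), because $1/(q-1)\le\gamma$.
\end{proof}

\subsection{Null Controllability}

\begin{theorem}\label{thm:upper}
Let $3/2<q<2$, let $a$ satisfy \eqref{eq:class}, and let $\omega_0\subset\subset(0,1)$ be a nonempty open interval. For $0<T\le1$,
\[
\mathcal K_2(a,T,\omega_0)\le\exp(CT^{-\gamma}),\qquad C=C(q,\mu,\Lambda,\omega_0).
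\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:wp}, a weak limit of null controls for a regularization is a null control for $a$. So we may assume that $a$ is smooth and positive. By the usual duality, and after reversing time, it suffices to prove
\begin{equation}\label{eq:interior}
\|w(T)\|_2\le\exp(CT^{-\gamma})\,\|w\|_{L^2((0,T)\times\omega_0)}
\end{equation}
for solutions of \eqref{eq:model}.

Let $x_0$ be the midpoint of $\omega_0$, and take $x_1\in\omega_0$ with $x_1>x_0$. Choose a smooth $\eta$ on $[0,x_1]$, equal to $1$ on $[0,x_0]$ and to $0$ near $x_1$. Let $\widetilde w$ solve the Neumann problem on $(T/2,T)\times(0,x_1)$ with $\widetilde w(T/2)=\eta w(T/2)$. Then $z=\widetilde w-\eta w$ has zero initial and Neumann data, and
\[
z_t-(az_x)_x=(a\eta'w)_x+a\eta'w_x .
\]
The energy estimate for $z$ and Caccioppoli's inequality for $w$ give
\[
\sup_t\int_0^{x_1}z^2+\int_{T/2}^T\!\int_0^{x_1}az_x^2
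\le C\int_{T/2}^T\!\int_{\operatorname{supp}\eta'}(w^2+aw_x^2)
\le\frac CT\int_0^T\!\!\int_{\omega_0}w^2 .
\]
Since $a\ge c$ near $x_1$, the same bound holds for $\int_{T/2}^T|z(t,x_1)|^2dt$. Moreover $z(t,x_1)=\widetilde w(t,x_1)$.

After linear changes of $x$ and $t$, depending only on $q,\mu,x_1$, the coefficient on $(0,x_1)$ satisfies \eqref{eq:lower}. Theorem~\ref{thm:boundary} therefore bounds $\widetilde w(T)$. This proves \eqref{eq:interior} for the norm on $(0,x_0)$. The interval $(x_0,1)$ is treated symmetrically.
\end{proof}

\subsection{Lack of Observability}

We now place a travelling wave of high diffusivity between the control region and $L$ slowly decaying modes. Each crest averages the solution beneath it, and so carries essentially one number. Only $L/2$ crests pass during the time $T$. A Gram determinant makes this count precise.

\begin{proposition}\label{prop:wave}
Let $1<q<2$ and $T>0$, let $L\ge1$ be an integer, and put $\lambda=(8L)^q$. There is $p_{L,T}\in C^\infty(\mathbb R\times(0,1))$, vanishing unless $e^{-6L}<x<e^{-L}$, with
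\begin{equation}\label{eq:size}
0\le p_{L,T}\le2L^{4-q}T^{-2}x^2,
\end{equation}
and with the following property. Let $\hat a\in\mathcal C_q$ be smooth on $[0,T]\times(0,1)$ and equal to $a_q+p_{L,T}$ for $e^{-7L}\le x\le e^{-L}$. Suppose that
\[
\|w(T)\|_2\le K\|w\|_{L^2((0,T)\times(e^{-L},1))}
\]
for all no-flux solutions of $w_t=(\hat aw_x)_x$ with $w(0)$ supported in $[e^{-7L},e^{-6L}]$. Then
\begin{equation}\label{eq:K}
\log K\ge\frac{L^3}{4\lambda T}-26\lambda T .
\end{equation}
\end{proposition}

\begin{proof}
Note that $a_q\le\lambda x^2$ on $[e^{-7L},e^{-L}]$.

\emph{Step 1: the coefficient.} Set
\[
\xi=4+\frac{\log x}{L},\qquad h=\frac{2T}{L},\qquad\Phi=\frac{L^2}{\lambda h}=\frac{L^3}{2\lambda T}.
\]
Choose smooth functions $\zeta,\theta$ with values in $[0,1]$ as follows. The function $\zeta$ is supported in $(-2,3)$ and equals $1$ on $[-1,2]$. The function $\theta$ is $2$-periodic, vanishes on $[0,1]$, and equals $1$ on $[-1+\epsilon,-\epsilon]$, where $\epsilon$ is fixed below. Define
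\[
p_{L,T}(t,x)=\frac{8\Phi}{h}\,x^2\,\zeta(\xi)\,\theta(\xi-2t/h).
\]
This function has the stated support and satisfies \eqref{eq:size}.

Let $r$ be the fractional part of $t/h$, and let $B=B(t)=\{x:2r-1\le\xi\le2r\}$. We have $\hat a\ge8\Phi x^2/h$ on $B\setminus E$, where $E\subset B$ has measure at most $2\epsilon L$. If $b$ is the right endpoint of $B$, then \eqref{eq:hardy} and the Cauchy--Schwarz inequality give
\[
\int_B|y-y(b)|^2\le8\int_{B\setminus E}x^2y_x^2+2|E|\int_Ey_x^2\qquad(y\in H^1(B)).
\]
Fix $\epsilon$ so small that $4\epsilon L\Phi/h\le a_q$ on $[e^{-7L},e^{-L}]$. Since the mean minimizes the distance to constants, we obtain
\begin{equation}\label{eq:crest}
\frac\Phi h\int_By^2\le\int_B\hat a\,y_x^2+\frac{\Phi}{h|B|}\Big(\int_By\Big)^2 .
\end{equation}

For $1\le j\le L$, let $I_j=(e^{-7L+j-1},e^{-7L+j})$. Let $e_j\ge0$ be the normalized first Dirichlet eigenfunction of $-(a_qy')'$ on $I_j$, extended by zero. Its eigenvalue satisfies $\lambda_j\le\pi^2(1-e^{-1})^{-2}\lambda\le25\lambda$. Let $w_j$ be the solution starting from $e_j$, and define
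\[
\Gamma_{jk}(t)=\int_0^1w_j(t)w_k(t),\qquad O_{jk}(t)=\int_0^t\!\!\int_{e^{-L}}^1w_jw_k .
\]
We claim that
\begin{equation}\label{eq:dets}
\det\Gamma(T)\ge e^{-50\lambda TL},\qquad\det O(T)\le e^{-\Phi L+TL}.
\end{equation}
The hypothesis gives $\Gamma(T)\le K^2O(T)$, so \eqref{eq:dets} implies \eqref{eq:K}.

In proving \eqref{eq:dets}, we may assume that $\hat a$ is smooth and positive up to the boundary. Indeed, use the regularization $\eta_k\hat a+1-\eta_k$, where the cutoffs $\eta_k\in C_c^\infty(0,1)$ equal $1$ on intervals exhausting $(0,1)$. The corresponding solutions are uniformly bounded. By interior estimates and Proposition~\ref{prop:wp}, they converge locally uniformly in $(0,T]\times(0,1)$. Hence both matrices converge.

\emph{Step 2: the final states.} Following \cite{KM}, consider
\[
D(t,x_1,\dots,x_L)=\det\big(w_j(t,x_k)\big)_{j,k}\quad\text{on }\Delta=\{0<x_1<\dots<x_L<1\}.
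\]
This function solves $D_t=\sum_k\partial_k(\hat a(t,x_k)\partial_kD)$. It vanishes on the faces $x_k=x_{k+1}$ and has zero flux on the other two faces. Its initial value on $\Delta$ is $\prod_ke_k(x_k)\ge0$. Testing with its negative part shows that $D\ge0$ on $\Delta$.

On each $I_k$ we have $\hat a=a_q$. Comparison on the box $I_1\times\dots\times I_L$ therefore gives $D\ge\prod_ke^{-\lambda_kt}e_k(x_k)$ there. By the integral form of the Cauchy--Binet formula,
\[
\det\Gamma(t)=\int_\Delta D(t)^2\ge e^{-50\lambda tL}.
\]

\emph{Step 3: the observations.} Define the weight $\phi=\Phi\psi$, where
\[
\psi=\begin{cases}
0,&\xi\le r-1,\\
\xi+1-r,&r-1\le\xi\le2r-1,\\
r,&2r-1\le\xi\le2r,\\
\xi-r,&2r\le\xi\le1+r,\\
1,&\xi\ge1+r.
\end{cases}
\]
The profiles for $r=0$ and $r=1$ coincide, so $\phi$ is Lipschitz in $(t,x)$. It equals $0$ on every $I_j$, and it equals $\Phi$ for $x\ge e^{-L}$.

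On the two sloping pieces, $\xi-2r\in[-2,-1]\cup[0,1]$, so $p_{L,T}=0$. There
\[
\phi_t+\hat a\phi_x^2\le-\frac\Phi h+\frac{\lambda\Phi^2}{L^2}=0 .
\]
On $B(t)$ this expression equals $\Phi/h$. On the two remaining pieces it vanishes.

Let
\[
G_{jk}(t)=\int_0^1e^{2\phi}w_jw_k+e^{2\Phi}O_{jk}(t).
\]
Then $G(0)$ is the identity and $G\ge\Gamma>0$. For $\alpha\in\mathbb R^L$ and $y=e^\phi\sum_j\alpha_jw_j$, integration by parts and \eqref{eq:crest} give
\begin{align*}
\alpha\cdot G'\alpha&=2\int_0^1(\phi_t+\hat a\phi_x^2)y^2-2\int_0^1\hat a\,y_x^2+\int_{e^{-L}}^1y^2\\
&\le\frac{2\Phi}{h}\,\frac1{|B|}\Big(\int_By\Big)^2+\alpha\cdot G\alpha .
\end{align*}
The quadratic form $\alpha\mapsto|B|^{-1}(\int_By)^2$ has rank at most one and is bounded by $\alpha\cdot G\alpha$. Lemma~\ref{lem:gram} yields
\[
\log\det G(T)\le2\Phi T/h+LT=\Phi L+LT .
\]
Since $G(T)\ge e^{2\Phi}O(T)$, the second inequality in \eqref{eq:dets} follows.
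\end{proof}

\subsection{Proofs of Theorems \ref{thm:main}--\ref{thm:cost} for $i=2$}\label{sec:proofs}

Suppose that $\omega(t)\subset(\delta,1-\delta)$ and that $(P_2)$ is null controllable at time $T$. By \eqref{eq:duality}, with $K=\mathcal K_2$,
\begin{equation}\label{eq:necessary}
\|w(T)\|_2\le K\|w\|_{L^2((0,T)\times(\delta/2,1))}
\end{equation}
for every adjoint solution with $w(0)=0$ on $(\delta/2,1)$. The negative results use only this inequality.

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $L_j=8^j$ for $j\ge1$. Take $T_j=j$ if $q<3/2$, and $T_j=1/300$ if $q=3/2$. Define
\[
a(t,x)=a_q(x)+\sum_{j\ge1}p_{L_j,T_j}(T_j-t,x).
\]
The intervals $[e^{-7L_j},e^{-L_j}]$ are disjoint and accumulate only at $0$. So $a$ is smooth, and \eqref{eq:size} gives $a_q\le a\le Ca_{4-q}$.

Suppose that the problem is null controllable at a time $T$ as in (i). Extending the controls by zero shows that it is null controllable at time $T_j$, with no larger cost, for all large $j$. Thus \eqref{eq:necessary} holds at time $T_j$ with $K$ independent of $j$. Once $e^{-L_j}<\delta/2$, Proposition~\ref{prop:wave} applies to $\hat a(t,x)=a(T_j-t,x)$ and gives
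\[
\log K\ge\frac{L_j^{3-q}}{4\cdot8^qT_j}-26\cdot8^qT_jL_j^q .
\]
For $q<3/2$ the right side tends to infinity. For $q=3/2$ it exceeds $L_j^{3/2}$. This contradiction proves (i). Part (ii) follows from Proposition~\ref{prop:autonomous} in the Appendix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q>3/2$. Since the classes are nested, we may assume $q<2$. Choose a rectangle $(t_1,t_2)\times\omega_0\subset\mathcal O$ with $t_2-t_1\le1$. Apply Theorem~\ref{thm:upper} on $(t_1,t_2)$, and take $f=0$ at all other times.

For the converse, take the coefficient $a$ of Theorem~\ref{thm:example} with exponent $3/2$, and put $\mu=1/(300T)$. The coefficient $\mu a(\mu t,x)$ belongs to $\mathcal C_q$ for every $q\le3/2$. By a change of time, the corresponding problem is not null controllable at time $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take
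\[
L=\lfloor c_0T^{-2/(2q-3)}\rfloor,\qquad a(t,x)=a_q(x)+p_{L,T}(T-t,x).
\]
Since $a_q\le e^{-2}$ and $p_{L,T}\le2L^{4-q}T^{-2}e^{-2L}$, we have $a\le1$ for small $T$. For small $T$, \eqref{eq:necessary} and \eqref{eq:K} also give
\[
\log K\ge\big(c\,c_0^{3-q}-Cc_0^q\big)T^{-\gamma}.
\]
The factor in parentheses is positive for small $c_0$, because $3-q<q$.
\end{proof}

\section{The Problem in Non-Divergence Form}\label{sec:nondiv}

\subsection{Null Controllability}

We equip $H_1$ with the norm $\|u_0'\|_2$. With the next lemma, the proofs in Section~\ref{sec:proofs} give Theorems \ref{thm:main}--\ref{thm:cost} for $i=1$.

\begin{lemma}\label{lem:transfer}
Let $a$ satisfy \eqref{eq:class}.
\begin{enumerate}
\item[(i)] If $T\le1$ and $\omega_0\subset\subset(0,1)$ is a nonempty open interval, then $\mathcal K_1(a,T,\omega_0)\le C\mathcal K_2(a,T,\omega_0)$, with $C=C(\Lambda,\omega_0)$.
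\item[(ii)] If $\omega(t)\subset(\delta,1-\delta)$ and $\mathcal K_1(a,T,\omega)<\infty$, then \eqref{eq:necessary} holds with $K=C(1+\mathcal K_1)$, where $C=C(q,\mu,\Lambda,\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v$ be a solution of $(P_2)$ going from $u_0'$ to $0$, with a control $g$ vanishing outside $\omega_0$. The function $m(t)=\int_0^1v(t)$ satisfies $m'=\int_0^1g$ and $m(0)=m(T)=0$. Fix $\rho\in C_c^\infty(\omega_0)$ with integral $1$, and set
\[
u(t,x)=\int_0^x\big(v(t,y)-m(t)\rho(y)\big)\,dy .
\]
Then $u(t)\in H_1$, $u(0)=u_0$ and $u(T)=0$. By \eqref{eq:primitive},
\[
u_t-au_{xx}=\int_0^x(g-m'\rho)+am\rho' .
\]
The right side vanishes outside $\omega_0$, and its norm in $L^2(Q_T)$ is at most $C\|g\|_{L^2(Q_T)}$.

(ii) Every function of mean zero in $L^2(0,1)$ is the derivative of an element of $H_1$. Hence \eqref{eq:duality}, with $v=u_x$, gives
\[
\|w(T)-\overline w\|_2\le\mathcal K_1\|w_x\|_{L^2((0,T)\times(\delta,1-\delta))},
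\]
where $\overline w$ is the mean of $w(T)$. Let $\eta$ be smooth, equal to $0$ on $[0,\delta/2]$ and to $1$ on $[\delta,1]$. Since $\eta w(0)=0$, the local energy estimate, proved first for a regularization, gives
\[
\|\eta w(T)\|_2^2+\int_0^T\!\!\int_0^1a(T-t,x)\,\eta^2w_x^2\le C\int_0^T\!\!\int_{\delta/2}^1w^2 .
\]
Finally, $|\overline w|\sqrt{1-\delta}\le\|w(T)-\overline w\|_2+\|\eta w(T)\|_2$. These three inequalities imply \eqref{eq:necessary}.
\end{proof}

\subsection{Memory-Type Null Controllability}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
The memory term vanishes outside $J$. If \eqref{eq:memory} is null controllable, we can absorb this term into the control. Then $(P_1)$ is null controllable from the interior control region $\omega(t)\cup J$. By Theorem~\ref{thm:main}, the condition $q>3/2$ is necessary.

Assume now that $q>3/2$. We may suppose that the $\beta_j$ are linearly independent. By analyticity, they are then independent on every time interval. The open set $\mathcal O$ meets $(0,T)\times\{x\}$ for every $x\in J$. A partition of unity in $x$ therefore provides $\theta_j\in C_c^\infty(\mathcal O)$ with
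\[
\int_0^T\beta_k(s)\theta_j(s,x)\,ds=\delta_{jk}\qquad(x\in J).
\]

Choose $0<t_1<t_2<T$ so that $\omega(t)$ lies to the left of $J$ for $t\le t_1$, and to the right of $J$ for $t\ge t_2$. Using Theorem~\ref{thm:main}, we define two trajectories that start from $u_0$ and have controls in $\mathcal O$:
\begin{itemize}
\item $u^-$ solves $(P_1)$ and vanishes for $t\ge t_1$;
\item $u^+$ solves \eqref{eq:memory} without control on $(0,t_2)$, solves $(P_1)$ on $(t_2,T)$, and vanishes at time $T$.
\end{itemize}
Let $\eta(t,x)=\eta_0(x-X(t))$, where $\eta_0$ is smooth, equal to $0$ on $(-\infty,-\varepsilon/2]$ and to $1$ on $[\varepsilon/2,\infty)$. Set
\[
\widetilde u=(1-\eta)u^-+\eta u^+,\qquad h_j(x)=\int_0^T\beta_j(s)\widetilde u(s,x)\,ds,\qquad u=\widetilde u-\sum_j\theta_jh_j .
\]
Then $u(0)=u_0$, $u(T)=0$, and the required moments of $u$ vanish on $J$. Since $h_j\in H^2_{\rm loc}(0,1)$, the left side of \eqref{eq:memory} defines a function $f\in L^2(Q_T)$. It remains to check that $f=0$ a.e.\ outside $\mathcal O$.

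If $x>X(t)+\varepsilon$, then $u=u^+$ near $(s,x)$ for all $s\le t$. So $f(t,x)=0$ for $t<t_2$. The same holds for $t>t_2$, because then $x\notin J$.

If $x<X(t)-\varepsilon$, then $u=u^-$ near $(s,x)$ for all $s\ge t$. So $f(t,x)$ equals the memory term, which is zero if $x\notin J$. If $x\in J$, then $t>t_1$, and hence $u(s,x)=0$ for $s\ge t$. The memory term is then
\[
\sum_j\alpha_j(t,x)\int_0^T\beta_j(s)u(s,x)\,ds=0 .\qedhere
\]
\end{proof}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:sturm}}

The argument is classical; see \cite{Mat}. Every component $\mathcal U$ of $\{W\ne0\}$ in the closed rectangle meets the side $\{s\}\times[0,1]$. Otherwise, take an earliest point at which $|W|$ attains its maximum over $\overline{\mathcal U}$. It lies in $\mathcal U$ and has time greater than $s$. If its space coordinate is in $(0,1)$, this contradicts the strong maximum principle. If that coordinate is $0$ or $1$, it contradicts Hopf's lemma and the Neumann condition.

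Join each $p_j$ to a point $(s,x_j)$ by an arc inside its component. Consecutive arcs are disjoint, since $W$ has opposite signs on them. The endpoints of two disjoint arcs in a rectangle cannot interlace on its boundary. Hence $x_j<x_{j+1}$. \qed

\subsection{Time-Independent Coefficients}

The next result is needed only for Theorem~\ref{thm:example}(ii), and its proof follows the usual spectral scheme. Under the Liouville transformation, the value $q=1$ corresponds to a quadratic potential, which is a known borderline case \cite{DM}.

\begin{proposition}\label{prop:autonomous}
If $q>1$ and $a\in\mathcal C_q$ does not depend on time, then $(P_1)$ and $(P_2)$ are null controllable at every time from every interior control region.
\end{proposition}

\begin{proof}
We may assume $q<2$. It suffices to prove \eqref{eq:step}, for smooth time-independent $a\ge\underline a$ and $8L^{1-q}\le\tau\le1$, with $e^{CL}$ in place of $e^{CL^{3-q}/\tau}$. The proof of Theorem~\ref{thm:boundary} then works with $L_j=\lceil A\tau_j^{-1/(q-1)}\rceil$ and $\gamma=1/(q-1)$. The proof of Theorem~\ref{thm:upper} and Lemma~\ref{lem:transfer}(i) give the conclusion.

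Let $E$ be the span of the Neumann eigenfunctions with eigenvalues $\lambda_j\le L^q/16$. By \eqref{eq:poincare}, $\Pi$ is injective on $E$, so $N:=\dim E\le\nu L$. By \eqref{eq:hardy} on $(0,e^{-L})$,
\begin{equation}\label{eq:tail}
\|g\|_2\le2\sup_{x\ge e^{-L}}|g(x)|\qquad(g\in E).
\end{equation}

For $s\in\mathbb C$, let $Y(\cdot,s)$ solve $(aY')'=sY$ with $Y(1)=1$ and $Y'(1)=0$. Put $Z=\int_x^1Y$, so that $Y'=-sZ/a$. Suppose that $|s|\le2\nu L^q$. By \eqref{eq:cell} and Gronwall's lemma, $|Y|+|Z|/|I|$ grows by at most a constant factor across each partition interval $I\subset(e^{-L},1)$. Adjacent such intervals have comparable lengths, and there are at most $\nu L$ of them. Hence $|Y(x,s)|\le e^{CL}$ for $x\ge e^{-L}$.

Fix such an $x$, and set
\[
h=\frac{\tau}{2\nu L},\qquad z_j=e^{-\lambda_jh},\qquad F(z)=z^NY(x,h^{-1}\log z).
\]
Note that $1/h\le\nu L^q$. Cauchy's estimate on the disc of centre $z$ and radius $z/2$ gives $|F^{(k)}(z)|/k!\le e^{CL}$ for $k\le N$ and $z\in[e^{-L^qh},1]$. By Newton's formula, the polynomial $\sum_{k<N}b_kz^k$ interpolating $F$ at the $z_j$ has $|b_k|\le e^{CL}$. Every solution with values in $E$ has the form $w(t,x)=\sum_jc_je^{-\lambda_jt}Y(x,-\lambda_j)$, and therefore
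\[
w(t+Nh,x)=\sum_{k<N}b_k\,w(t+kh,1).
\]
Using \eqref{eq:tail}, and averaging over $t\in(0,h)$, we obtain for these solutions
\[
\|w(\tau)\|_2\le e^{CL}\int_0^\tau|w(t,1)|\,dt .
\]

For a general solution, apply this on $[3\tau,4\tau]$ to its orthogonal projection onto $E$. By spectral decay and Lemma~\ref{lem:decay}(i), the remainder is at most $e^{CL-L^q\tau/16}\|w(0)\|_1$ in $L^\infty$ for $t\ge3\tau$. This is the required version of \eqref{eq:step}.
\end{proof}

\end{document}
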